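# TOWERS OF EXPONENTIALS: THE COUNTING BOUNDARIES OF UNMASKED SOFTMAX AT EVERY DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Without positional encodings or masking, hard attention counts by polynomial inequalities, and softmax is known to do more. We determine how much more, at each depth, for the decision boundaries that long inputs trace in the simplex of token frequencies. Our networks have semialgebraic updates and exact arithmetic. Near almost every point of an analytic boundary, a fixed $L$-layer architecture can make its fraction of errors vanish exactly when the boundary satisfies a polynomial equation in a tower of exponentials of height at most $L-1$. This holds even when the weights are unbounded and depend on the length. Every such boundary has a least tower, so the decisions alone single out a space of attention scores. We derive three consequences. Explicit three-letter properties separate every pair of consecutive depths. No fixed architecture of any depth tests an entropy threshold on three or more letters with vanishing error. Finally, consider a generic residual ReLU network with at least three letters and width at least three. Any ReLU architecture that imitates its decisions with bounded weights must reproduce, at regular boundary points, all its attention distributions below the last layer.

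## 1 INTRODUCTION

Counting properties are among the few tasks on which attention mechanisms can be compared exactly. For networks without positional encodings or masking, Sälzer et al. (2026) identify the counting power of averaging hard attention with Boolean combinations of polynomial inequalities. Anonymous (2027) shows that softmax leaves this class. If $x,y,z$ count the letters $a,b,c$ in a word of length $n$, two layers decide

$$x>z\,e^{y/(n+1)}. \tag{1}$$

That proof passes to long inputs, where the decision boundary becomes a curve in the token frequencies, and shows that the curve is not algebraic. It leaves the softmax side undescribed. Which boundaries can softmax draw, and how many layers does each one need?

We answer both questions locally, at almost every boundary point. Start with the frequencies, exponentiate finitely many algebraic functions of them, and repeat using the results. We call the collected exponents a *tower* and the number of rounds its *height*. With semialgebraic updates, $L$ layers draw precisely the boundaries that satisfy a polynomial equation in a tower of height at most $L-1$. Hard attention occupies height zero, and (1) has height one.

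Two obstacles stand between this description and a lower bound. First, a network may approach a boundary that it never draws. Its weights can diverge, its temperature can fall with the length, and large terms can cancel. We prove that such limits never increase the height. Second, a boundary has many equations, and a complicated one might conceal a simpler one. We prove that all towers defining a boundary contain a common least tower. It therefore suffices to examine the subtowers of one known equation.

**Contributions.** All results concern unmasked networks without positional encodings, in exact arithmetic, over at least three letters. Errors are measured over count vectors.

- **A characterization at every depth.** With semialgebraic updates, the depth needed near almost every boundary point is one more than the height of the boundary. Length-dependent weights give no advantage (Theorem 1).
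- **Canonical scores.** A boundary of finite height has a least tower. At almost every boundary point, its elements can be read linearly from the scores of any network making the same decisions (Theorem 2).
- **A strict hierarchy and a property outside it.** Every additional layer adds counting power that no fixed width can replace (Theorem 3). Entropy thresholds have infinite height (Theorem 4).
- **Decisions determine attention.** For a generic residual ReLU network of width at least three, the least tower contains all score differences that it uses. Bounded-weight ReLU networks that imitate it must copy its hidden attention distributions on the boundary (Theorem 5).

## 2 SETTING

The alphabet is $\{1,\dots,m\}$ with $m\ge3$, and $d=m-1$. One end marker $\$$ is appended to each word. A word of length $n$ has frequency vector $p$, and we put $q=1/n$. Let $\Delta$ be the open frequency simplex, with coordinates $p_1,\dots,p_d$.

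Positions holding the same token have the same state (Sälzer et al., 2026). With $p_\$=q$, a softmax head therefore returns, at a token $\sigma$,

$$o_\sigma=\frac{\sum_\tau p_\tau e^{g_{\sigma\tau}}v_\tau}{\sum_\tau p_\tau e^{g_{\sigma\tau}}}, \tag{2}$$

where $g_{\sigma\tau}$ is a score, $v_\tau$ is a value, and the sums include the marker. The word is accepted when a scalar readout of the marker's final state is positive.

An *architecture* has finitely many layers, heads and state coordinates, and a real parameter vector $\theta$. Its embeddings, scores, values, updates and readout are semialgebraic functions of $\theta$ and of the relevant states and head outputs. A *network* is an architecture with $\theta$ fixed. This covers ReLU, layer normalization and adjustable temperatures. We also allow averaging hard-attention heads, which are semialgebraic in $p$, $q$ and the states. An *affine/ReLU architecture* uses only softmax heads with dot-product scores, affine maps and ReLUs, with the coefficients as parameters.

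Our lower bounds hold for a more general object. A *circuit with $k$ rounds* takes $(p,q,\theta)$ as input. A preliminary round exponentiates semialgebraic functions of $\theta$. Each of the rounds $1,\dots,k$ exponentiates finitely many semialgebraic functions of the input and of earlier results. We call these arguments the *scores* of the circuit. The output is a semialgebraic function of the input and all results. First-layer attention scores depend only on $\theta$, so an $L$-layer architecture is a circuit with $L-1$ rounds. Sigmoid, tanh and SiLU activations give circuits with more rounds.

Let $\mathcal L$ be a counting property and $U\subseteq\Delta$ an open set. The *error on $U$ at length $n$* is $n^{-d}$ times the number of misclassified count vectors of length $n$ with frequencies in $U$. A circuit *approximates* $\mathcal L$ on $U$ if this error tends to zero along some lengths $n_i\to\infty$ and some parameters $\theta_i$. Otherwise it has an *error floor*: a positive lower bound on the error, valid for all parameters at all large lengths.

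A *boundary patch* $(U,H)$ of $\mathcal L$ is given by a real analytic function $F$ on $U$ such that

- $H=\{F=0\}$ is nonempty and $dF\ne0$ on $H$;
- $\mathcal L$ agrees with the test $F(p)>0$ on all but $o(n^d)$ count vectors of length $n$ with frequencies in $U$.

Analytic boundaries are the natural ones here. By analytic cell decomposition (van den Dries & Miller, 1994), the set of frequencies that a network accepts for all small $q$ has a boundary made of finitely many analytic manifolds.

## 3 THE COUNTING BOUNDARIES OF SOFTMAX

### 3.1 Towers of exponentials

Fix $p_0\in H$ and consider real analytic germs on $\Delta$ at $p_0$. Let $S$ be a finite-dimensional $\mathbb Q$-vector space of such germs, taken modulo additive constants. Write $A(S)$ for the ring of analytic germs that are algebraic over $\mathbb R(p,\,e^s:s\in S)$.

We call $S$ a *tower* if it has a basis $s_1,\dots,s_r$ with

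$$s_i\in A(S_{i-1}),\qquad S_i=\operatorname{span}_{\mathbb Q}(s_1,\dots,s_i).$$

Such a basis is a *tower basis*. The *levels* of $S$ are the towers

$$S^{(0)}=0,\qquad S^{(j+1)}=S\cap A(S^{(j)}),$$

and its *height* is the least $k$ with $S^{(k)}=S$.

A tower *defines* $H$ at $p_0$ if a nonzero element of $A(S)$ vanishes on $H$ near $p_0$. Equivalently, a nonzero polynomial in $p_1,\dots,p_d,e^{s_1},\dots,e^{s_r}$ does so (Appendix A.1). The *height of $H$ at $p_0$* is the least height of a defining tower, and is infinite if there is none. For example, $\mathbb Qp_b$ defines the boundary $p_a=p_ce^{p_b}$ of (1).

**Theorem 1 (Depth is height plus one).** *Let $(U,H)$ be a boundary patch of a counting property $\mathcal L$. For almost every $p_0\in H$ and every $L\ge1$, the following are equivalent for architectures with semialgebraic updates.*

*(a) Some $L$-layer architecture approximates $\mathcal L$ on a neighborhood of $p_0$.*

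*(b) $H$ has height at most $L-1$ at $p_0$.*

*(c) A single $L$-layer network has error tending to zero on a neighborhood of $p_0$.*

The construction for (c) is direct. The first layer measures the frequencies, and each later layer evaluates one level of the tower.

The main implication is from (a) to (b). Using o-minimality, we replace the sequence $\theta_i$ by a curve $\theta(t)$. Along it, a score behaves in one of two ways. Its exponential may have a new order of growth, and then it cannot cancel against anything computed before. Otherwise, subtracting earlier scores and an offset leaves a finite limit $s(p)$ and an infinitesimal remainder. We show that the exponential of the remainder contributes no new limit function, however much cancellation follows. Only $e^{s(p)}$ matters, so each round adds at most one level. Appendix B gives the proof.

### 3.2 The least tower

**Theorem 2 (Canonical scores).** *If some tower defines $H$ at $p_0$, then one defining tower $S(H,p_0)$ is contained in all the others. Its height is the height of $H$ at $p_0$.*

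*Suppose a circuit with scores $g_i(p,q)$ approximates $\mathcal L$ on the patch. For almost every $p_0\in H$, the circuit has at least $\dim S(H,p_0)$ scores. If the approximation uses one fixed parameter vector, then for almost every $p_0$ each $s\in S(H,p_0)$ satisfies*

$$s(p)=\lim_{n\to\infty}\Big(a_n+\sum_i r_i\,g_i(p,1/n)\Big)\qquad\text{near }p_0, \tag{3}$$

*with rational $r_i$ and real $a_n$ independent of $p$.*

The least tower plays the part of a minimal automaton: it depends only on the language, and every recognizer must contain it.

The proof rests on Ax's (1971) theorem. Restricting a tower to a hypersurface can destroy at most one unit of independence among its exponentials. Two defining towers each lose a unit, but their sum can lose only one. The loss must therefore occur in their intersection. Appendix A makes this precise.

## 4 WHAT DEPTH ADDS, AND WHAT IT CANNOT

With semialgebraic updates, one hard-attention layer is as powerful as any number of them. That layer obtains $p$ and $q$, and the rest of the computation is semialgebraic. The exponential prevents this collapse. Define

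$$u_0(\beta)=0,\qquad u_{j+1}(\beta)=\frac{\beta e^{u_j(\beta)}}{1-\beta+\beta e^{u_j(\beta)}}. \tag{4}$$

**Theorem 3 (Every layer adds counting power).** *Let $x,y,z$ count three letters, and let $L\ge2$. The property*

$$\frac z{n+1}>u_L\Big(\frac y{n+1}\Big)$$

*is recognized exactly by an $L$-layer network with one head per layer, four state coordinates, affine updates and coefficients in $\{-1,0,1\}$. Every architecture with fewer than $L$ layers has an error floor on it.*

Each layer uses the attention that the previous layer paid to $b$ as its own score for $b$. The least tower is spanned by $u_1,\dots,u_{L-1}$, with one element on each level (Appendix C.1).

Some familiar statistics lie outside the whole hierarchy.

**Theorem 4 (Entropy has infinite height).** *Let $m\ge3$ and $0<h<\log m$. No tower defines the boundary of*

$$-\sum_{\tau=1}^m p_\tau\log p_\tau>h$$

*at any point. Hence every fixed circuit has an error floor on this property.*

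In particular, the floor applies at any fixed depth and width, with layer normalization, SiLU activations and length-dependent temperatures. A single logarithm can be tested by exponentiating both sides of an inequality. Entropy combines several logarithms with coefficients that vary with the input, and Appendix C.2 shows that no rearrangement removes them.

## 5 WHAT DECISIONS DETERMINE

The need for every layer is typical. A *residual ReLU architecture* has free token embeddings and at least one dot-product softmax head per layer, with affine query, key and value maps. A layer adds its head outputs to the state and then applies $h\mapsto h+W_2\operatorname{ReLU}(W_1h+b_1)+b_2$. The readout is affine.

We evaluate affine/ReLU networks at $q=0$, their limit on long inputs. Write $F(p)$ for the limiting output. A *row* $\rho$ consists of a layer, a head and a query token. It has an *attention distribution* on the letters,

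$$w_{\rho\tau}=\frac{p_\tau e^{s_{\rho\tau}}}{Z_\rho},\qquad Z_\rho=\sum_{\tau=1}^m p_\tau e^{s_{\rho\tau}},\qquad s_{\rho\tau}=g_{\rho\tau}-g_{\rho m}. \tag{5}$$

Its *score differences* are the $s_{\rho\tau}$ with $\tau<m$. The *used* rows are those below the last layer, together with the marker rows of the last layer. A zero of $F$ is *regular* if every ReLU acts linearly near it and $dF\ne0$ there. Let $\Gamma$ be the set of regular zeros. Since outputs converge uniformly as $q\to0$, each regular zero lies in a boundary patch of the network's counting property.

**Theorem 5 (Generic networks are determined by their decisions).** *Fix a residual ReLU architecture with $m\ge3$ letters, width at least three and $L\ge2$ layers. Outside a null set of parameters, every network $\mathcal N$ whose limiting output takes both signs has the following properties.*

*(a) $\Gamma$ is nonempty. At each point of $\Gamma$, the score differences of the used rows in layers $2,\dots,L$ form a basis of the least tower, which has height $L-1$. Every architecture with fewer layers has an error floor on the property recognized by $\mathcal N$.*

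*(b) Fix an affine/ReLU architecture $\mathcal B$ of any size, a compact set $\Theta$ of its parameters, and $\eta>0$. There is $\varepsilon>0$ with the following property. If $\theta\in\Theta$ has error at most $\varepsilon$ against $\mathcal N$ on $\Delta$ at one length $n\ge1/\varepsilon$, then at every $p\in\Gamma$ each attention distribution of $\mathcal N$ in layers $1,\dots,L-1$ is within $\eta$ of an attention distribution of $\mathcal B_\theta$.*

Part (b) assumes agreement of labels only. Theorem 2 first transfers the scores of $\mathcal N$ to the other network. Viewed as rational functions of the exponentials, these scores have the sums $Z_\rho$ of the preceding layer in their denominators. Unique factorization then forces the other network to use the same sums, and each sum determines its attention distribution. Appendix D supplies the details.

## 6 RELATED WORK

**Counting and depth.** We use the framework and type reduction of Sälzer et al. (2026). The idea of separating attention models through the transcendence of a limiting boundary is due to Anonymous (2027). In our terms, that paper separates height one from height zero for exact recognition. Chen et al. (2025) prove depth–width tradeoffs for causal transformers of limited precision. Yang et al. (2025) prove a strict hierarchy for causal transformers that round outside attention. Our hierarchy concerns unmasked networks with unlimited precision, and it comes with a matching description of each level. Dooley et al. (2026) use VC dimension to show that some symmetric functions on six letters escape all real-valued transformers. Theorem 4 treats an explicit property in the narrower model without positional encodings.

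**Identifiability.** Recovering a network from its singularities goes back to Fefferman (1994). Henry et al. (2025) study identifiability for unnormalized attention, and Konda (2026) proves generic identifiability for deep single-head normalized attention. Those results start from a real-valued input–output function. Theorem 5 starts from approximate agreement of labels over a finite alphabet.

**Exponential fields.** Classifying elementary functions by nesting depth is Liouville's idea; see Ritt (1948). The quantity $\delta$ and the intersection argument in Appendix A adapt the predimension method of Hrushovski (1993), developed for exponentiation by Zilber (2005) and Kirby (2010). Limits of definable families in o-minimal expansions of the reals are definable (Marker & Steinhorn, 1994). That does not suffice here, since entropy is definable from the exponential. Appendix B instead tracks the exponentials that survive in the limit. Its case analysis is modeled on the embedding arguments of van den Dries et al. (1994), and it uses Rosenlicht's (1983) asymptotic integration.

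## 7 CONCLUSION

For unmasked networks with semialgebraic updates and no positional encodings, the exponential adds one level of a tower per layer after the first. At almost every boundary point this description is exact, it survives arbitrary degeneration of the weights, and it has a canonical minimal form.

The characterization is local and ignores sets of count vectors of density zero. Its constructive direction uses semialgebraic updates, and we do not claim that direction for ReLU updates alone. The error floors depend on the architecture, and our proof gives no rate for their decay with width. Finding that rate, and describing the boundaries available with masks or positional encodings, remain open.

## A THE LEAST DEFINING TOWER

### A.1 Independence of exponentials

We use the following case of Ax (1971, Theorem 3). If real analytic germs $y_1,\dots,y_r$ on a manifold are $\mathbb Q$-linearly independent modulo constants, then

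$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\ge r+\text{the generic rank of }(y_1,\dots,y_r).$$

Let $M$ be $\Delta$ or $H$. For a finite-dimensional $\mathbb Q$-space $W$ of analytic germs on $M$ modulo constants, put

$$K(W)=\mathbb R(p|_M,W,e^W),\qquad \delta(W)=\operatorname{trdeg}_{\mathbb R}K(W)-\dim W.$$

**Lemma 6.** *We have $\delta(W)\ge\dim M$ and $\delta(W+W')+\delta(W\cap W')\le\delta(W)+\delta(W')$.*

*Proof.* Let $\nu=\dim M$. Choose $\nu$ of the $p_j$ that are local coordinates on $M$. Since $W$ is countable, there are real $\lambda_j$ such that the $\lambda_jp_j$ are $\mathbb Q$-independent modulo $W$ and constants. Ax's theorem gives transcendence degree at least $\dim W+2\nu$ for the field generated by $K(W)$ and the $e^{\lambda_jp_j}$. Removing these $\nu$ exponentials proves the first claim.

For the second, $K(W+W')$ is the compositum of $K(W)$ and $K(W')$, and $K(W\cap W')$ lies in both. So transcendence degrees satisfy the stated inequality, while dimensions satisfy it with equality. □

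We record four consequences of the lemma and the definitions.

**(T1)** For any basis $s_1,\dots,s_r$ of a tower $S$, the germs $p_1,\dots,p_d,e^{s_1},\dots,e^{s_r}$ are algebraically independent. This follows from $S\subseteq A(S)$ and $\delta(S)\ge d$. In particular, for a subspace $V\subseteq S$ and $s\in S$, we have $e^s\in A(V)$ only if $s\in V$.

**(T2)** A sum of towers is a tower, and a tower basis of a subtower extends to one of the whole tower. In both cases, concatenate tower bases and delete the redundant vectors.

**(T3)** If $S\subseteq T$ are towers, the height of $S$ is at most that of $T$. Indeed, (T1) gives $A(V)\cap A(V')=A(V\cap V')$ for subspaces of $T$. Since $S\subseteq A(S)$, induction gives $S\cap T^{(j)}=S^{(j)}$.

**(T4)** A tower $S$ defines $H$ exactly when the germs in (T1) become algebraically dependent on $H$. For the nontrivial direction, a nonzero $g\in A(S)$ satisfies a polynomial equation over $\mathbb R[p,e^{s_1},\dots,e^{s_r}]$ with nonzero constant term. That term vanishes wherever $g$ does.

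By definition, if $S$ does not define $H$, restriction to $H$ is injective on $A(S)$.

### A.2 Minimal towers coincide

A bar denotes restriction to $H$, and $\delta$ is now computed on $H$.

**Lemma 7.** *Let $S\ne0$ be a defining tower that is minimal under inclusion. Then $\dim\bar S=\dim S$ and $\delta(\bar S)=d-1$. Moreover, $\bar S\subseteq W$ whenever $\delta(W)=d-1$.*

*Proof.* Take a tower basis $s_1,\dots,s_r$. By minimality, restriction is injective on $A(S_{r-1})$. This ring contains $p$, all of $S$, and $e^{S_{r-1}}$. Hence $\dim\bar S=r$, and $\bar S$ is algebraic over the restrictions of $p$ and $e^{S_{r-1}}$. By (T4), $\delta(\bar S)\le d-1$. Lemma 6 gives equality.

Suppose $\delta(W)=d-1$, and let $T\subseteq S$ be the preimage of $\bar S\cap W$. By Lemma 6,

$$\delta(\bar T)\le2(d-1)-\delta(\bar S+W)\le d-1.$$

Put $T_i=T\cap S_i$. The zero tower does not define $H$, so $\delta(\bar T_0)=d$. At a step where the space grows, write $T_i=T_{i-1}+\mathbb Qw$. The change in $\delta$ is the transcendence degree of $\bar w,e^{\bar w}$ over $K(\bar T_{i-1})$, minus one.

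If $i<r$, then $w$, $T_{i-1}$ and $e^{T_{i-1}}$ lie in $A(S_{i-1})$, while $e^w$ does not, by (T1). All of them lie in $A(S_{r-1})$, so $e^{\bar w}$ is transcendental over $K(\bar T_{i-1})(\bar w)$. The change is thus nonnegative, and it is zero only if $\bar w$ is algebraic over $K(\bar T_{i-1})$. If $i=r$, the change is at least $-1$, and equality again requires $\bar w$ to be algebraic.

The total change is at most $-1$, so every $\bar w$ is algebraic over the preceding field. These relations lift from $H$ by injectivity on $A(S_{r-1})$. Inductively, $T$ is a tower. Since $\delta(\bar T)\le d-1$, it defines $H$ by (T4). Minimality gives $T=S$. □

*Proof of the first part of Theorem 2.* Every defining tower contains a minimal one, so it suffices to show that two minimal towers $S,S'$ coincide. We may assume both are nonzero. Lemma 7 gives $\bar S=\bar S'$, and both have the same dimension $r$.

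By (T2), there is a largest tower $N\subseteq S\cap S'$. Suppose $N\ne S$. Then $N$ does not define $H$, so also $N\ne S'$. Extend a tower basis of $N$ to tower bases of $S$ and of $S'$. The first new basis element $s$ of $S$ lies in $A(N)\subseteq A(S'_{r-1})$. Choose a representative $s'$ of an element of $S'$ with $\bar s'=\bar s$. Then $s-s'\in A(S'_{r-1})$ vanishes on $H$, so $s=s'$. The tower $N+\mathbb Qs$ contradicts the choice of $N$.

Hence $S=N\subseteq S'$, and $S=S'$. The statement about heights follows from (T3). □

## B LIMITS OF CIRCUITS

**Proposition 8.** *Suppose a circuit with $k$ rounds approximates $\mathcal L$ on a patch $(U,H)$ along $(n_i,\theta_i)$. For almost every $p_0\in H$, there are a curve $(q(t),\theta(t))$ with $q(t)\to0^+$ and a tower $T$ defining $H$ at $p_0$ such that:*

- *$T$ has height at most $k$, and its dimension is at most the number of scores;*
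- *each element of $T$ is, near $p_0$, a pointwise limit*

$$\lim_{t\to\infty}\Big(a(t)+\sum_j r_j\,g_j\big(p,q(t),\theta(t)\big)\Big),\qquad r_j\in\mathbb Q.$$

*If $\theta_i\to\theta_\infty$, we can require $\theta(t)\to\theta_\infty$. If $\theta_i$ is constant, we can take $\theta(t)$ to be that constant and $q(t)=1/t$.*

### B.1 A curve of parameters

By taking a countable cover, we may assume that $U$ is a rational box and $F$ is analytic near its closure. Expand the real field by $\exp$ and $F|_U$. This structure is o-minimal, and each of its definable functions of one variable is eventually bounded by an iterate of $\exp$ (van den Dries & Miller, 1994). We use definable choice, cell decomposition, and the fact that definable germs at $+\infty$ form a real closed field closed under differentiation (van den Dries, 1998). All such germs have limits in $[-\infty,\infty]$, so l'Hôpital's rule can be used in both directions.

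Let $D(q,\theta)\subseteq U$ be the set of real frequencies where the circuit's decision differs from the test $F>0$. A ball of fixed radius contains a fixed positive fraction of the count vectors at large lengths. So for each $\varepsilon>0$ and all large $i$, the set $D(1/n_i,\theta_i)$ contains no ball of radius $\varepsilon$.

Definable choice gives a definable curve with $0<q(t)<1/t$ such that $D(q(t),\theta(t))$ contains no ball of radius $1/t$. If $\theta_i\to\theta_\infty$, we add the condition $|\theta(t)-\theta_\infty|<1/t$. We will use only the following property:

$$\text{no ball lies in }D(q(t),\theta(t))\text{ for all large }t. \tag{6}$$

For constant $\theta_i=\theta$, the curve $(1/t,\theta)$ already satisfies (6).

Add to the language the finitely many constants used by the curve and the circuit. From now on, *definable* means definable without further parameters, so there are countably many definable functions. Let $C_0$ be the field of definable real numbers and $\mathcal H$ the field of definable germs at $+\infty$.

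Call $p_0\in H$ *typical* if every definable function that is analytic near $p_0$ and vanishes at $p_0$ also vanishes on $H$ near $p_0$. A nonzero analytic function on a connected manifold has a null zero set, so almost every point is typical. Fix a typical $p_0$.

### B.2 Fields with locally constant behavior

A *family* is a definable function $g(p,t)$. We identify two families if, for each $p$ near $p_0$, they agree for all large $t$. Signs, limits and boundedness refer to $t\to\infty$ with $p$ fixed. We write $g\sim g_1$ if the ratio tends to one, and $g\asymp g_1$ if it has a finite nonzero limit. A statement holds *near $p_0$* if it holds for each $p$ in some neighborhood. A prime denotes $\partial_t$.

Consider a field of families $\mathcal K\supseteq\mathcal H$, a subfield $\mathcal C\supseteq C_0$ consisting of analytic germs independent of $t$, and a $\mathbb Q$-space $\mathcal V$ with $\mathcal H\subseteq\mathcal V\subseteq\mathcal K$. The triple $(\mathcal K,\mathcal C,\mathcal V)$ is *stable* if every $g\in\mathcal K$ satisfies the following conditions.

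- **(S1)** The sign of $g$ is constant near $p_0$.
- **(S2)** If $g$ is bounded at $p_0$, it converges near $p_0$ to an element of $\mathcal C$.
- **(S3)** $g'\in\mathcal K$.
- **(S4)** If $g\ne0$, then $g\asymp e^b$ near $p_0$ for some $b\in\mathcal V$.

The triple $(\mathcal H,C_0,\mathcal H)$ is stable. Nonzero elements of the field $\mathcal C$ do not vanish at $p_0$. Hence, if an element of $\mathcal K$ tends to $0$, $1$ or $\pm\infty$ at $p_0$, it does so near $p_0$. The relations $\sim$ and $\asymp$ between elements of $\mathcal K$ spread from $p_0$ in the same way.

**Lemma 9.** *If $(\mathcal K,\mathcal C,\mathcal V)$ is stable, then so are the following triples.*

*(i) $(\tilde{\mathcal K},\tilde{\mathcal C},\mathcal V)$, where a tilde denotes closure under semialgebraic functions with rational coefficients. These fields are real closures of $\mathcal K$ and $\mathcal C$.*

*(ii) $(\mathcal K(y),\mathcal C(y),\mathcal V)$, if $y$ is a definable analytic germ in $p$ and $y(p_0)$ is transcendental over $\{c(p_0):c\in\mathcal C\}$.*

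*(iii) $(\mathcal K(e^g),\mathcal C,\mathcal V+\mathbb Qg)$, if $g\in\mathcal K$ and $g-b$ is unbounded at $p_0$ for every $b\in\mathcal V$.*

*(iv) $(\mathcal K(e^g),\mathcal C,\mathcal V)$, if $\mathcal K$ is real closed and $g\in\mathcal K$ tends to zero at $p_0$.*

*Proof.* We use one observation twice. If a nonzero $P\in\mathcal K[X]$ is divided by a coefficient $a$ of largest absolute value at $p_0$, then by (S2) it converges near $p_0$ to a nonzero polynomial $\hat P\in\mathcal C[X]$.

(i) By quantifier elimination, the sign of a semialgebraic function of $g_1,\dots,g_l$ is determined by the signs of finitely many polynomials in them. This gives (S1). Evaluation at $p_0$ therefore identifies $\tilde{\mathcal K}$ and $\tilde{\mathcal C}$ with the real closures.

The monic minimal polynomial of $y\in\tilde{\mathcal C}$ has nonzero discriminant at $p_0$, so its real roots are analytic near $p_0$. By (S1), $y$ equals one of these roots throughout a neighborhood. Thus $\tilde{\mathcal C}$ consists of analytic germs. Differentiating minimal polynomials gives (S3).

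For (S2), let $y\in\tilde{\mathcal K}$ be bounded at $p_0$, with $P(y)=0$ for a nonzero $P\in\mathcal K[X]$. By (S1), $y$ is bounded near $p_0$. Its limit at each nearby $p$ is a real root of $\hat P$. Factoring over $\tilde{\mathcal C}$ shows that these roots are given by germs $c_1<\dots<c_l$ in $\tilde{\mathcal C}$. Let $c_j(p_0)$ be the limit at $p_0$, and choose rationals $\alpha<c_j(p_0)<\beta$ such that $[\alpha,\beta]$ contains no other root there. By (S1), $\alpha<y<\beta$ near $p_0$, so the limit is $c_j$.

Finally, two terms of the equation $P(y)=0$ have the same order of growth at $p_0$ when $y\neq 0$. So a nonzero power of $y$ is $\asymp$ to an element of $\mathcal K$, which gives (S4).

(ii) For nonzero $P\in\mathcal K[X]$, the germ $\hat P(y)$ does not vanish at $p_0$. Hence $P(y)\sim a\hat P(y)$ near $p_0$. Every nonzero element of $\mathcal K(y)$ is therefore asymptotic near $p_0$ to a product of nonzero elements of $\mathcal K$ and $\mathcal C(y)$. This gives (S1), (S2) and (S4). Condition (S3) holds because $y'=0$.

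(iii) Let $a\in\mathcal K$ be nonzero and $j$ a nonzero integer. By (S4), $ae^{jg}\asymp e^{jg+b}$ near $p_0$ for some $b\in\mathcal V$. The exponent lies in $\mathcal K$ and is unbounded at $p_0$. So $|ae^{jg}|$ tends either to $0$ throughout a neighborhood or to $\infty$ throughout a neighborhood.

Each nonzero polynomial in $e^g$ thus has one dominant term near $p_0$. Each nonzero element of $\mathcal K(e^g)$ is then asymptotic near $p_0$ to some $ae^{jg}$ with $j\in\mathbb Z$. This gives (S1), (S2) and (S4), and $(e^g)'=g'e^g$ gives (S3).

(iv) We may assume $e^g\notin\mathcal K$. It suffices to show that, for each $a\in\mathcal K$, the family $e^g-a$ is asymptotic near $p_0$ to a nonzero element of $\mathcal K$. The same then holds for $(e^g-a)^2+a_1^2$, and by real closedness for every nonzero rational function of $e^g$. All four conditions follow.

If $a$ does not tend to $1$ at $p_0$, then $e^g-a\sim1-a$ near $p_0$. Otherwise $a\to1$ near $p_0$. Put $z=g-\log a$. Then $z\to0$ and $z'=g'-a'/a\in\mathcal K$. If $z'=0$, then $z=0$ and $e^g=a$, which we excluded. So $z'\ne0$, and $e^g-a\sim z$ near $p_0$. We now recover the size of $z$ from $z'$ inside $\mathcal K$.

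Work at $p_0$, and put $Y=-\log|z|$, so $Y\to\infty$. The inverse function of $Y$ is bounded by an iterate of $\exp$. Hence some iterated logarithm $\ell\in\mathcal H$ satisfies $Y/\ell\to\infty$. Put $R=Y'/\ell'$. L'Hôpital's rule gives

$$R\to\infty,\qquad \frac R{Y^2}=-\frac{(1/Y)'}{\ell'}\to0.$$

Thus $\log R=o(Y)$, and another application gives $R'/R=o(Y')$. The family $w=z'/\ell'=-zR$ lies in $\mathcal K$, and

$$\frac{w'}w=-Y'+\frac{R'}R\sim-Y'=\frac{z'}z.$$

Therefore $b=z'w/w'\in\mathcal K$ satisfies $b\sim z$ at $p_0$. It follows that $b\to0$ and $b'\sim z'$ at $p_0$.

These last two statements concern elements of $\mathcal K$, so they hold near $p_0$. L'Hôpital's rule at each nearby $p$ now gives $z\sim b$, as required. □

### B.3 Running the circuit

*Proof of Proposition 8.* If the $d$ coordinates of $p_0$ are algebraically dependent over $C_0$, typicality shows that the zero tower defines $H$, and we are done. Otherwise, adjoin the coordinate functions to $(\mathcal H,C_0,\mathcal H)$ by Lemma 9(ii). After every extension, apply Lemma 9(i). The parameters, $q(t)$ and the results of the preliminary round already lie in $\mathcal H$.

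We process the scores round by round, maintaining a stable triple and a tower $T$, initially zero, with the following properties:

- $\mathcal K$ contains the exponentials of the processed scores;
- $\mathcal V$ is spanned by $\mathcal H$ and the processed scores, so $e^b\in\mathcal K$ for all $b\in\mathcal V$;
- $\mathcal C\subseteq A(T)$, and $\mathcal C$ contains the exponentials of a definable basis of $T$.

Let $\mathcal K_j,\mathcal C_j,T_j$ be the objects after round $j$. Every score $g$ of round $j$ lies in $\mathcal K_{j-1}$. If $g-b$ is unbounded at $p_0$ for all $b\in\mathcal V$, apply Lemma 9(iii).

Otherwise choose $b\in\mathcal V$ with $g-b$ bounded at $p_0$. Since $b$ involves only scores of rounds at most $j$, we have $g-b\in\mathcal K_{j-1}$. Its limit $s$ therefore lies in $\mathcal C_{j-1}\subseteq A(T_{j-1})$. There are three cases.

1. If $s\in T$ modulo a constant, that constant is definable, and $e^s\in\mathcal C$ by real closedness.
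2. If $s\notin T$ and $e^{s(p_0)}$ is transcendental over the values of $\mathcal C$ at $p_0$, add $s$ to $T$ and adjoin $e^s$ by Lemma 9(ii).
3. In the remaining case, $P(e^s)$ vanishes at $p_0$ for some nonzero $P\in\mathcal C[X]$. This germ is nonzero by (T1) for the tower $T+\mathbb Qs$. It vanishes on $H$ by typicality. Add $s$ to $T$ and stop, since $T$ now defines $H$.

In the first two cases, adjoin $e^{g-b-s}$ by Lemma 9(iv). Then $e^g=e^be^se^{g-b-s}\in\mathcal K$, and we add $g$ to $\mathcal V$.

Suppose the process never stops. Then the output lies in $\mathcal K$, so the eventual decision is constant near $p_0$. As $F$ changes sign at $p_0$, that decision is wrong on a nonempty open set. The time after which it stays wrong is a definable function of $p$, and so is bounded on some ball. This contradicts (6).

The process therefore stops with a defining tower. Each score contributes at most one basis element, which is a limit of the stated form. Elements added in round $j$ lie in $A(T_{j-1})$, so the height is at most $k$. □

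Since $S(H,p_0)\subseteq T$, this also proves the second part of Theorem 2.

### B.4 Proof of Theorem 1

Each of (a), (b) and (c) holds on an open subset of $H$, and (c) implies (a). By Proposition 8 and a countable cover, (b) holds at almost every point where (a) holds. It remains to show that (c) holds at almost every point of $H$ near a point where (b) holds.

Take a defining tower $S$ of height at most $L-1$, and replace it by its first level $S^{(k)}$ that defines $H$. Choose a basis adapted to the levels. Work in a small neighborhood in which $H$ is connected.

Let $s$ be a basis element on level $j\ge1$, and let $Y$ list the exponentials of the basis of $S^{(j-1)}$. Let $Q(p,Y,X)$ be the minimal polynomial of $s$, with denominators cleared. The germ $\partial_XQ(p,Y,s)$ is a nonzero element of $A(S^{(j-1)})$, so it does not vanish identically on $H$. By the implicit function theorem, near almost every point of $H$ each such $s$ is an analytic semialgebraic function of $(p,Y)$.

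Let $G\ne0$ be a polynomial in $p$ and the exponentials of the basis that vanishes on $H$. Some partial derivative $G_1$ of $G$, possibly of order zero, vanishes on $H$ while $dG_1$ does not vanish identically on $H$. Near almost every point of $H$, one of $\pm G_1$ then has the sign of $F$. By the chain rule, $G_1$ is there a semialgebraic function of $p$ and the exponentials.

We compute this function with $k+1$ layers. Every position keeps its token indicator. The first layer averages the indicators, from which the update obtains $p$ and $\pi=p_1/(1+q)$. In layer $j+1$, use one head for each basis element $s$ on level $j$. It gives score $s$ and value $1$ to letter $1$, and score and value $0$ to the other tokens. Its output $o$ satisfies

$$e^s=\frac{o\,(1-\pi)}{\pi\,(1-o)},$$

so the update can store $e^s$. The readout is $\pm G_1$. Extend all these semialgebraic maps by zero outside small boxes, and pad with identity layers. The resulting network agrees with the test $F>0$ near the chosen point. □

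## C TWO EXPLICIT BOUNDARIES

### C.1 Proof of Theorem 3

Use states $(B,C,R,Z)$, where $B$ and $C$ indicate the letters $b$ and $c$. Put $\beta=y/(n+1)$. The first layer averages $(B,C)$ and stores $R=\beta=u_1(\beta)$ and $Z=z/(n+1)$. Each later layer uses query $R$, key $B$ and value $B$, and overwrites $R$. By (4), the readout $Z-R$ recognizes the property.

The limiting boundary is $p_c=u_L(p_b)$, which meets $\Delta$ for small $p_b$. Fix any point of it. Regard the $u_j$ as functions of $p_b$, and put $S_j=\operatorname{span}_{\mathbb Q}(u_1,\dots,u_j)$.

For $j\ge1$, each of $u_{j+1}$ and $e^{u_j}$ is a rational function of the other and $p_b$. Suppose inductively that $u_1,\dots,u_j$ is a tower basis. Then (T1) gives $u_{j+1}\in A(S_j)\setminus A(S_{j-1})$. Since $S_j\subseteq A(S_{j-1})$, the tower basis extends by $u_{j+1}$. So $S_{L-1}$ is a tower, and it defines the boundary. By (T1) again, every subspace $V\subseteq S_{L-1}$ satisfies

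$$u_{j+1}\in A(V)\ \Longrightarrow\ u_j\in V\qquad(1\le j<L). \tag{7}$$

Let $T\subseteq S_{L-1}$ be the least tower, with height $k$. Substituting $p_c=u_L$ into a defining polynomial gives $u_L\in A(T)$, because the elements of $T$ depend only on $p_b$. By (7), $u_{L-1}\in T^{(k)}\subseteq A(T^{(k-1)})$. Repeating this step gives $0\ne u_1\in T^{(k-L+2)}$, so $k\ge L-1$. By Proposition 8, no architecture with fewer than $L$ layers approximates the property. □

### C.2 Proof of Theorem 4

The entropy level set $H$ is an analytic hypersurface of positive dimension. By strict concavity it contains no segment. So no open piece of $H$ lies in a hyperplane of $\Delta$, and $p_1,\dots,p_m$ are linearly independent over $\mathbb R$ as germs on $H$.

Let $W$ be the $\mathbb Q$-span of the $\log p_\tau$ on $H$, modulo constants, with basis $l_1,\dots,l_r$. Write $\log p_\tau=\sum_j\alpha_{\tau j}l_j+\beta_\tau$, where $(\alpha_{\tau j})$ is a rational matrix of rank $r\ge1$. The entropy equation becomes

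$$\sum_j\lambda_jl_j=-h-\sum_\tau\beta_\tau p_\tau,\qquad\lambda_j=\sum_\tau\alpha_{\tau j}p_\tau. \tag{8}$$

The $\lambda_j$ are linearly independent over $\mathbb R$.

Let $d_1\le d$ be the transcendence degree of $\mathbb R(p|_H)$, and let $d_2$ be that of the $l_j$ over this field. Equation (8) gives $d_2\le r-1$. The $e^{l_j}$ are algebraic over $\mathbb R(p|_H)$, so Lemma 6 gives

$$d-1\le\delta(W)=d_1+d_2-r.$$

Hence $d_1=d$, $d_2=r-1$ and $\delta(W)=d-1$. Also $r\ge d\ge2$, since $p$ is algebraic over the $e^{l_j}$.

Suppose a minimal tower $S$ defines $H$. It is nonzero because $d_1=d$. By Lemma 7, the first element of a tower basis restricts to $\sum_j\mu_jl_j$ plus a constant, for some nonzero $\mu\in\mathbb Q^r$. This restriction is algebraic over $\mathbb R(p|_H)$.

The vector $(\lambda_j)$ is not proportional to $\mu$, because $r\ge2$ and its entries are linearly independent over $\mathbb R$. The $l_j$ therefore satisfy two independent linear equations over the algebraic closure of $\mathbb R(p|_H)$. This gives $d_2\le r-2$, a contradiction. The error floor follows from Proposition 8. □

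## D GENERIC RESIDUAL NETWORKS

### D.1 Generic conditions

Write $F=F_0-\zeta$, where $F_0=\langle v,h_\$\rangle$ and $h_\$$ is the marker's final state. The coarea formula gives the following fact.

**(N)** For a locally Lipschitz function on $\Delta$, a given null set meets almost every level set in a set of $(d-1)$-dimensional measure zero. The same holds for the set where its gradient vanishes.

A *pattern* replaces each ReLU, at each token, by the identity or by zero. There are finitely many patterns, and each gives a network analytic in $(\theta,p)$. Away from the zero sets of those pattern preactivations that are not identically zero, the true network locally follows one pattern. These zero sets are null. If $F$ takes both signs, its zero set has positive $(d-1)$-dimensional measure. So (N) shows that $\Gamma\ne\emptyset$ for almost every such $\zeta$.

Now fix a pattern. For each used row in layers $2,\dots,L$, replace $e^{s_{\rho\tau}}$ in (5) by an indeterminate $Y_{\rho\tau}$, with $Y_{\rho m}=1$. First-layer exponentials are constants. All states and scores become rational functions of $Y$ and $p_1,\dots,p_m$, homogeneous of degree zero in $p$. Their denominators are products of the $Z_\rho$. Each $Z_\rho$ is monic and linear in $p_m$, hence irreducible. Call $\rho$ a *pole* of a rational function if $Z_\rho$ divides its reduced denominator.

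**Lemma 10.** *The following hold for almost every parameter vector.*

*(G1) The score differences of the used rows in layers $2,\dots,L$ are $\mathbb Q$-independent modulo constants.*

*(G2) Each marker row of layer $L$ is a pole of $F$. Each row of a layer $l<L$ is a pole of a score difference of a marker row in layer $l+1$.*

*(G3) The map $p\mapsto h_\$$ has generic rank at least two.*

*Proof.* We reduce each assertion to the nonvanishing of countably many analytic functions of the parameters, so one example per function suffices. In all examples $W_2=0$ and $b_2=0$, which makes the pattern irrelevant.

Embed token $\sigma$ as $(\gamma_\sigma,0,\dots,0)$, where the $\gamma_\sigma$ are $\mathbb Q$-independent reals. Give head $i$ of the first layer the scores $i\gamma_\sigma\gamma_\tau$. The first-layer sums $Z_\rho$ are then distinct, so they are distinct for almost all parameters. Set all other scores and values to zero unless stated otherwise. To *activate* a head, let it write $f_\sigma=\sum_\tau w_{\rho\tau}\gamma_\tau$ into coordinate two, where $\rho$ is its row at query $\sigma$. Since the $\gamma_\tau$ are distinct, $\rho$ is a pole of $f_\sigma$.

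(G1) Fix a nonzero rational combination of score differences, and a head that occurs in it. Activate one first-layer head, and give the chosen head the scores $f_\sigma\gamma_\tau$. The combination becomes a nontrivial real combination of the $f_\sigma$. These have distinct poles, so it is not constant.

(G2) Each function named in (G2) is affine in the distribution of the row $\rho$ in question. For scores, this is because the query involves only marker rows of layer $l$, and the keys only letter rows of that layer. So the function has the form $N/(Z_\rho Z')$, where $Z'$ is a product of other sums. The row is a pole exactly when $N$ remains nonzero after substituting $p_m=-\sum_{\tau<m}p_\tau Y_{\rho\tau}$. This is an analytic nonvanishing condition.

For an example, activate the head of $\rho$. If it lies in layer $L$, read out coordinate two. Otherwise, if $\rho$ is a marker row, give a head of the next layer the scores $f_\$\gamma_\tau$ at the marker. If $\rho$ is a letter row, use the scores $f_\tau$.

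(G3) Activate the first head of layer one. Let a uniform head of layer two write $\mu=\sum_\tau p_\tau\gamma_\tau$ into coordinate three. If $f_\$$ and $\mu$ were functionally dependent, their pencils of level hyperplanes would coincide. Then $e^{\gamma_\$\gamma_\tau}$ would be an affine function of $\gamma_\tau$. This contradicts strict convexity, since $m\ge3$. □

### D.2 Proof of Theorem 5(a)

Let $S$ be the span of the score differences in (G1), and let $r=\dim S$. Scores are rational in $p$ and the exponentials of earlier layers. So $S$ is a tower of height at most $L-1$, and it defines the boundary $H$ at every regular zero with the fixed pattern. By (T1), the actual exponentials satisfy no relations beyond those of the indeterminates $Y$.

We first exclude two further null sets. For each of the countably many nonzero $s\in S$, (G3) implies that $ds\wedge dF_0\not\equiv0$ for almost every $v$. By (N), for almost every $\zeta$, no such $s$ is constant on an open piece of $H$. The denominators $Z_\rho$ are positive on $\Delta$, so the restricted scores are rational in the restricted $p$ and $Y$. Lemma 6 now gives

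$$\operatorname{trdeg}_{\mathbb R}\mathbb R(p|_H,Y|_H)\ge d+r-1. \tag{9}$$

Next, consider one of the countably many subspaces $V\subseteq S$ with $F_0\notin A(V)$. Take $p_1,\dots,p_d$, the exponentials of a basis of $V$, and $F_0$. Complete them by some of the $Y$ to a list $\mathcal T$ of $d+r$ algebraically independent functions. Each $Y_{\rho\tau}$ satisfies a polynomial equation over $\mathbb R[\mathcal T]$ whose leading coefficient is a nonzero analytic function on $\Delta$. By (N), for almost every $\zeta$ none of these coefficients vanishes on an open piece of $H$.

If $V$ were a defining tower, $\mathcal T$ would lose two units of transcendence degree on $H$: one by (T4), and one because $F_0$ is constant there. This would contradict (9). The least tower $T\subseteq S$ therefore satisfies $F\in A(T)$.

We claim that, for every subspace $V\subseteq S$,

$$g\in A(V)\text{ and }\rho\text{ is a pole of }g\ \Longrightarrow\ \text{all }s_{\rho\tau}\in V. \tag{10}$$

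To see this, make an invertible monomial change of the variables $Y$ so that some of them are the exponentials of a basis of $V$. A rational function algebraic over $p$ and these variables involves no others. The same holds, up to a monomial, for each irreducible factor of its denominator. The coefficient of $p_m$ in $Z_\rho$ is one, so every $Y_{\rho\tau}$ involves only these variables. This proves (10).

Let $k$ be the height of $T$. By (G2) and (10), the used score differences of layer $L$ lie in $T^{(k)}\subseteq A(T^{(k-1)})$. Those of layer $L-1$ then lie in $T^{(k-1)}$, and so on down to layer two. Thus $T=S$ and $k=L-1$. Proposition 8 gives the error floor. □

### D.3 Proof of Theorem 5(b)

Suppose the claim fails for some $\eta$. Then there are $n_i\to\infty$ and $\theta_i\in\Theta$ whose errors tend to zero and which all violate the conclusion. Passing to a subsequence, assume $\theta_i\to\theta_\infty$.

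Apply Proposition 8 at almost every $p_0\in\Gamma$, with $\theta(t)\to\theta_\infty$. Its tower contains the least tower $S$. The scores of $\mathcal B$ are continuous in $(p,q,\theta)$ up to $q=0$. So near $p_0$, every $s\in S$ is a constant plus a rational combination of the limiting scores of $\mathcal B_{\theta_\infty}$.

At a dense set of nearby points $p_1$, the network $\mathcal B_{\theta_\infty}$ locally follows one pattern. There its score differences span a tower $S'$, and its scores are polynomials in its attention distributions. Consider the lattice in the tower $S+S'$ generated by the score differences of both networks. By (T1), the exponentials of a lattice basis may be treated as indeterminates. We work in the resulting Laurent polynomial ring over $\mathbb R[p_1,\dots,p_m]$, which has unique factorization. The sums (5) of both networks are irreducible in this ring. The substitution test in Lemma 10 shows that the poles in (G2) remain poles.

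Let $\rho$ be a row of $\mathcal N$ below the last layer. By (G2), it is a pole of some $s\in S$. But $s$ can also be written with a denominator that is a product of sums $Z_{\rho'}$ of $\mathcal B_{\theta_\infty}$. Hence $Z_\rho$ is a unit multiple of some $Z_{\rho'}$. Both are monic in $p_m$, so they are equal, and the two attention distributions agree at $p_1$.

There are finitely many rows, and their distributions are continuous. So $w_\rho(p)$ equals an attention distribution of $\mathcal B_{\theta_\infty}$ at $p=p_0$, and by density at every $p\in\Gamma$. The attention distributions of $\mathcal B_{\theta_i}$ converge to those of $\mathcal B_{\theta_\infty}$ uniformly on the closed simplex. For large $i$, the parameter $\theta_i$ therefore satisfies the conclusion, a contradiction. □
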